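\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\renewcommand{\P}{\mathsf P}
\newcommand{\E}{\mathsf E}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\begin{document}

\title{On the inadmissibility of the exact confidence interval \\ for the exponential mean in time-constrained life-tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard exact confidence interval for the exponential mean under type-I censoring is obtained by pivoting the conditional cumulative distribution function (CDF) of the maximum likelihood estimator. It is known to be sometimes unbounded and sometimes empty. We ask whether it can be uniformly improved, and show that it is inadmissible at every confidence level as soon as two items are tested. At the usual levels we construct an exact interval which, whatever the true mean, covers no false value more often, covers all large false values less often, and is less often unbounded and less often empty. Yet each limit of the standard interval is an admissible confidence bound. A second construction, for sequentially observed exponential families, gives an improvement which also preserves both tail probabilities. Hybrid censoring and group sequential trials are treated as well.
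\end{abstract}

\section{Introduction}

When the maximum likelihood estimator (MLE) $\hat\theta$ of a real parameter has a continuous CDF $F(y;\theta)$ which decreases in $\theta$, an exact $100(1-\alpha)\%$ confidence interval is
\begin{equation}\label{Istar}
I^*=\{t:\ \alpha_2\leqslant F(\hat\theta;t)\leqslant 1-\alpha_1\},\qquad \alpha_1,\alpha_2>0,\quad \alpha_1+\alpha_2=\alpha<1 .
\end{equation}
This is the usual route to exact inference in life-testing. Let $n$ items have independent exponential lifetimes $X_1,\ldots,X_n$ with mean $\theta$, and let the test end at a fixed time $T$ (type-I censoring). Write $D$ for the number of failures and $S=\sum_i\min\{X_i,T\}$ for the total time on test. If $D\geqslant1$, the MLE is $\hat\theta=S/D$. Bartholomew (1963) found its conditional distribution given $D\geqslant 1$, and Barlow et al.~(1968) used it in \eqref{Istar}. Chen and Bhattacharyya (1988) and Childs et al.~(2003) carried the method over to hybrid censoring. The required monotonicity was proved by Balakrishnan et al.~(2002) and Balakrishnan and Iliopoulos (2009).

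Balakrishnan et al.~(2014) discovered that the equations for the endpoints need not have solutions, because the conditional distribution of $\hat\theta$ has a proper limit as $\theta\uparrow\infty$. They showed that $I^*$ remains exact, but that it is unbounded, and even empty, with positive probability. Unbounded intervals cannot be avoided in such a situation (cf.~Gleser and Hwang, 1987; Dufour, 1997), so expected width does not distinguish between procedures. The probability of covering false values does, and it leads to the question studied here: {\it can $I^*$ be uniformly improved?}

We say that a confidence set $J$ {\it dominates} $I^*$ if
\begin{enumerate}
\item[I.] $\P_\theta(\theta\in J)\geqslant1-\alpha$ for all $\theta$;
\item[II.] $\P_\theta(t\in J)\leqslant\P_\theta(t\in I^*)$ for all $t\neq\theta$, with strict inequality on a set of pairs $(t,\theta)$ of positive Lebesgue measure.
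\end{enumerate}
If no such $J$ exists, randomized or not, $I^*$ is {\it admissible}. For a lower (resp., upper) confidence bound the definition is the same, with the level of the bound in I and only the pairs $t<\theta$ (resp., $t>\theta$) in II.

Without a time constraint the model is a one-parameter exponential family and $I^*$ is admissible. With the time constraint, we find that $I^*$ is admissible if and only if $n=1$, although both of its limits are admissible bounds when $\alpha_1,\alpha_2\leqslant0.05$. The cause is the phenomenon found by Balakrishnan et al.~(2014). For large $t$, both critical values are trapped in the part of the support where $D=1$, and some outcomes with one failure can then be exchanged at a profit for outcomes with two.

Earlier comparisons of intervals in this model are numerical or asymptotic (Sundberg, 2001; Koley and Kundu, 2017), and we know of no result on admissibility. The acceptance regions of $I^*$ are convex in $(D,S)$, so the complete class theorem of Birnbaum (1955) does not exclude them. The higher-order theory of tests in curved exponential families (Kumon and Amari, 1983) does not address fixed $n$. Our exchange rests on the incompleteness of $(D,S)$, for which see Bhattacharyya et al.~(1977). It combines an integration by parts in the spirit of the $D$ method of Wijsman (1958) with a classical sign-change argument (Karlin, 1968).

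Section \ref{general} studies $I^*$ in a general sequential exponential family and gives an improvement which keeps both tail probabilities. Section \ref{typeI} contains the main results, on type-I censoring. Other sampling schemes are considered in Section \ref{other}, and Section \ref{discussion} comments on what has and has not been shown.

\section{A refinement of the method of pivoting the CDF}
\label{general}

Let $\Theta$ be an open interval and let the sufficient statistic $(D,S)$ have density
\begin{equation}\label{model}
f_\theta(d,s)=w_d(s)\exp\{\eta(\theta)s-\psi(\theta)d\}/Z(\theta),
\end{equation}
where $d$ ranges over a finite set of positive numbers and $s$ is real. The factor $Z$ allows for conditioning. We assume that $\eta$ and $\psi$ are smooth, that $\eta'>0$ and $\psi'=\theta\eta'$, and that for each $c\in\Theta$ the function $\ell_c=c\eta-\psi$ tends to $-\infty$ at both ends of $\Theta$. Each $w_d$ has finitely many discontinuities, and $\{c:w_d(cd)>0\}$ is an open subset of $\Theta$. The MLE is $\hat\theta=S/D$, and its CDF $F(y;\theta)$ is assumed to decrease strictly in $\theta$ whenever $0<F(y;\theta)<1$. Put
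\[
a(t)=\min\{y:F(y;t)=\alpha_2\},\qquad b(t)=\max\{y:F(y;t)=1-\alpha_1\}.
\]
These functions are strictly increasing, and
\[
I^*=\{t\in\Theta:\ a(t)D\leqslant S\leqslant b(t)D\}.
\]
Its limits are $\theta_L=\inf\{t:S\leqslant b(t)D\}$ and $\theta_U=\sup\{t:S\geqslant a(t)D\}$, where $\inf\varnothing=\sup\Theta$ and $\sup\varnothing=\inf\Theta$. These are the extended limits of Balakrishnan et al.~(2014). Finally, let
\[
N(c)=\#\{d:\ w_d(cd)>0\}
\]
be the number of values of $D$ compatible with $\hat\theta=c$. By sufficiency, we need only consider tests which are functions of $(D,S)$.

\begin{lemma}\label{conj}
Let $c\neq t$ be points of $\Theta$ and let $z_c(\theta)=\exp\{\ell_c(\theta)-\ell_c(t)\}$. There is exactly one $t^c\neq t$ with $z_c(t^c)=1$, and $c$ lies between $t$ and $t^c$. We have $z_c>1$ strictly between $t$ and $t^c$, and $z_c<1$ beyond them. Moreover, $f_{t^c}/f_t$ is proportional to $\exp[\{\eta(t^c)-\eta(t)\}(s-cd)]$.
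\end{lemma}
\begin{proof}
Since $\ell_c'(\theta)=\eta'(\theta)(c-\theta)$, the function $z_c$ increases strictly from $0$ to its maximum at $c$ and then decreases strictly to $0$. The last claim follows from $\psi(t^c)-\psi(t)=c\{\eta(t^c)-\eta(t)\}$.
\end{proof}

\begin{proposition}\label{NP}
If $b(t)>t$, then $\{S>b(t)D\}$ is the almost everywhere unique most powerful level $\alpha_1$ test of $\theta=t$ against some $\theta>t$. If this holds for all $t$, then $\theta_L$ is admissible. Similarly, $\theta_U$ is admissible if $a(t)<t$ for all $t$.
\end{proposition}
\begin{proof}
Apply the Neyman--Pearson lemma to the alternative $t^{b(t)}$. A dominating lower bound $\underline\theta$ would give a level $\alpha_1$ test $\{\underline\theta>t\}$ with at least the same power there, and hence with the same power function. Thus no inequality in II could be strict. For $\theta_U$, use $t^{a(t)}$.
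\end{proof}

So each half of the two-sided test is optimal against one alternative. The next lemma will allow each half to gain where the other cannot.

\begin{lemma}\label{weights}
Let $a<t<b$ be points of $\Theta$, and let $d_1<d_2$ and $d_3<d_4<d_5$. Put $L_i=z_a^{d_i}$ for $i=1,2$ and $L_i=z_b^{d_i}$ for $i=3,4,5$. There are numbers $m_1,m_3,m_5>0$, $m_2=-m_1$ and $m_4=-m_3-m_5$ such that $H=\sum m_iL_i$ satisfies $H(t)=H'(t)=0<H''(t)$ and $H(\theta)>0$ for all $\theta\neq t$.
\end{lemma}
\begin{proof}
Write $d_4=\gamma d_3+(1-\gamma)d_5$ and let $Q=\gamma L_3-L_4+(1-\gamma)L_5$. By strict convexity of the exponential function, $Q>0$ except at $t$ and $t^b$, where it vanishes. Also,
\[
Q''(t)=\{\gamma d_3^2+(1-\gamma)d_5^2-d_4^2\}\,z_b'(t)^2>0 .
\]
Since $z_a'(t)<0<z_b'(t)$, there is $k>0$ such that $K=L_1-L_2+k(L_3-L_4)$ satisfies $K(t)=K'(t)=0$. By Lemma \ref{conj}, $K(\theta)>0$ when $\theta\leqslant t^a$ or $\theta\geqslant t^b$. Hence $\{K\leqslant0\}$ is a compact subset of $(t^a,t^b)$. The ratio $K/Q$ extends continuously to $t$, so it is bounded on this set. Therefore $H=Q+\delta K$ has the stated properties for small $\delta>0$.
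\end{proof}

\begin{theorem}\label{overlap}
(a) Suppose that $a(t_0)<t_0<b(t_0)$, $N(a(t_0))\geqslant2$ and $N(b(t_0))\geqslant3$. Then there are an open interval $V$, arbitrarily close to $t_0$, and a nonrandomized confidence interval $J$ with limits $\tilde\theta_L,\tilde\theta_U$ such that, for all $\theta$,
\[
\P_\theta(\tilde\theta_L>\theta)=\alpha_1,\qquad \P_\theta(\tilde\theta_U<\theta)=\alpha_2,
\]
$J\setminus V=I^*\setminus V$, and $\P_\theta(t\in J)<\P_\theta(t\in I^*)$ for all $t\in V\setminus\{\theta\}$. \\
(b) If $b(t_0)<t_0$ and $N(b(t_0))\geqslant2$ for some $t_0$, then $\theta_L$ is inadmissible.
\end{theorem}
\begin{proof}
(a) The density of $\hat\theta$ is positive near $a(t_0)$ and $b(t_0)$. Hence $a$ and $b$ are continuous near $t_0$, and the hypotheses survive a small change of $t_0$. After such a change, every $w_d$ is continuous near $da(t_0)$ and $db(t_0)$, so that $a$ and $b$ are $C^1$ near $t_0$. As they are strictly increasing, a further small change gives $a'(t_0),b'(t_0)>0$.

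Choose $d_1<d_2$ among the values counted by $N(a(t_0))$, and $d_3<d_4<d_5$ among those counted by $N(b(t_0))$. Take $m_i$ and $H$ from Lemma \ref{weights} at $t_0$. Let $s_i(t)=a(t)d_i$, $\sigma_i=1$ for $i\leqslant2$, and $s_i(t)=b(t)d_i$, $\sigma_i=-1$ for $i\geqslant3$. Moving the boundary point $s_i(t)$ to a nearby point $x_i$ removes from the acceptance region of $t$ the signed measure
\[
\nu_i(g)=\sigma_i\int_{s_i(t)}^{x_i}g(d_i,s)f_t(d_i,s)\dd s .
\]
We determine $x_1,\ldots,x_5$ from
\begin{equation}\label{five}
\nu_i(1)=\eps m_i\ \ (i=1,2,5),\qquad \nu_3(1)+\nu_4(1)=\eps(m_3+m_4),\qquad \sum_i\nu_i(s-td)=0 .
\end{equation}
This is a $C^1$ system, solved by $x_i=s_i(t)$ when $\eps=0$. Up to nonzero factors in the columns, its Jacobian at that solution for $t=t_0$ is the map
\[
y\mapsto\Big(y_1,\ y_2,\ y_5,\ y_3+y_4,\ \sum_i\{s_i(t_0)-t_0d_i\}y_i\Big),
\]
which is invertible because $b(t_0)\neq t_0$ and $d_3\neq d_4$. So there is a $C^1$ solution $x_i(t,\eps)$ near $(t_0,0)$ with $x_i(t,0)=s_i(t)$. Since $H'(t_0)=0$, the vector $(m_i)$ solves the linearized system. Thus $\nu_i(1)/\eps\to m_i$ for all $i$ as $(t,\eps)\to(t_0,0+)$.

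Let $L_{\theta,t}(d,s)=\exp[\{\eta(\theta)-\eta(t)\}s-\{\psi(\theta)-\psi(t)\}d]$. The move lowers the $\P_\theta$-probability of accepting $t$ by $\eps H_{t,\eps}(\theta)Z(t)/Z(\theta)$, where
\[
H_{t,\eps}(\theta)=\eps^{-1}\sum_i\nu_i(L_{\theta,t}).
\]
We claim that $H_{t,\eps}(\theta)>0$ for all $\theta\neq t$ when $(t,\eps)$ is close to $(t_0,0+)$.

Consider first the ends of $\Theta$. For $u$ near $s_1(t_0)$ and $v$ near $s_2(t_0)$,
\[
\frac{L_{\theta,t}(d_2,v)}{L_{\theta,t}(d_1,u)}=\exp[(d_2-d_1)\{\ell_c(\theta)-\ell_c(t)\}],\qquad c=\frac{v-u}{d_2-d_1}.
\]
Here $c$ stays in a compact subinterval of $\Theta$ and $\ell_c$ is affine in $c$. So the ratio tends to zero at the ends of $\Theta$, uniformly in $u,v,t$. The same holds for the indices $3$ and $4$. Hence, for $\theta$ outside a fixed compact set, the positive measures $\nu_1,\nu_3$ outweigh the negative measures $\nu_2,\nu_4$, and $H_{t,\eps}(\theta)>0$. On compact sets, $H_{t,\eps}$ converges uniformly to $H$ together with two derivatives. Thus $H_{t,\eps}$ is eventually strictly convex on a fixed neighbourhood of $t_0$ and positive off it. By \eqref{five}, $H_{t,\eps}(t)=H_{t,\eps}'(t)=0$, and the claim follows.

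Now let $V$ be a short open interval around $t_0$, and let $\eps(t)$ be a $C^1$ function which is positive on $V$ and zero elsewhere. If $\sup(\eps+|\eps'|)$ is small, the functions $x_i(t,\eps(t))$ increase on $V$, because $s_i'(t_0)>0$. Using them in place of $s_i(t)$, we obtain acceptance regions $A_D(t)\leqslant S\leqslant B_D(t)$ whose boundaries are increasing and differ from the old ones by continuous functions. Their inversion is an interval $J$, closed in $\Theta$. The two tail probabilities are unchanged since $m_1+m_2=m_3+m_4+m_5=0$.

(b) Repeat the argument with only two points $s_3(t),s_4(t)$, where $d_3<d_4$, and with the equations $\nu_3(1)=-\nu_4(1)=\eps$. Now $H=z_b^{d_3}-z_b^{d_4}$ with $b=b(t_0)<t_0$, so $H'(t_0)>0$ and $H(\theta)>0$ for $\theta>t_0$. Eventually $H_{t,\eps}$ is strictly increasing on a fixed neighbourhood of $t_0$ and positive to the right of it. As $H_{t,\eps}(t)=0$, it is positive for all $\theta>t$, which is what a lower bound requires.
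\end{proof}

\begin{remark}\label{width}
For a continuous and strictly monotone $g$, the expected width of $g(J)$ equals $\int\P_\theta(t\in J)\,|{\rm d}g(t)|$ (Pratt, 1961). Hence the intervals of Theorem \ref{overlap}(a) and of Theorem \ref{main} below have strictly smaller expected width than $I^*$, for every $\theta$, on every scale on which that of $I^*$ is finite. The reliability $g(\theta)=e^{-x/\theta}$ at a time $x>0$ is one such scale.
\end{remark}

\section{Exponential lifetimes under type-I censoring}
\label{typeI}

In this section $\P_\theta$ is conditional on $D\geqslant1$, and $\Pr$ denotes unconditional probability. Model \eqref{model} holds with $\eta=-1/\theta$, $\psi=\log\theta$ and $w_d>0$ exactly on $((n-d)T,nT)$. The CDF is nonincreasing in $\theta$ (Balakrishnan et al., 2002), analytic in $\theta$, and tends to $1$ as $\theta\downarrow0$ for $y>0$. So it is strictly decreasing wherever $0<F<1$.

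We write $\mu=1/\theta$ for the true failure rate, $\lambda=1/t$ for the hypothesized one, and $R=nT-S$. On $0<r<T$, the subdensities of $R$ on $\{D=1\}$ and $\{D=2\}$ are, respectively,
\begin{equation}\label{dens}
C(\mu)e^{\mu r}\quad\mbox{and}\quad C(\mu)\kappa\mu re^{\mu r},\qquad\mbox{where}\quad C(\mu)=n\Big/\!\int_0^{nT}e^{\mu r}\dd r,\quad \kappa=\frac{n-1}{2}.
\end{equation}
For $0\leqslant\beta<\omega\leqslant T$ and $0\leqslant p<T^2$, the event
\[
A(\beta,\omega,p)=\{D=1,\ \beta\leqslant R\leqslant\omega\}\cup\{D=2,\ R^2\leqslant p\}
\]
therefore has probability $C(\mu)\Pi(\mu;\beta,\omega,p)$, where
\[
\Pi(\mu;\beta,\omega,p)=\int_\beta^\omega e^{\mu r}\dd r+\frac{\kappa\mu}{2}\int_0^pe^{\mu\sqrt{|u|}}\dd u .
\]
Note that $\Pi$ and $\partial\Pi/\partial\mu$ are $C^1$ functions of all four real arguments. We first show that, for large $t$, the acceptance regions of $I^*$ have this form.

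\begin{lemma}\label{old}
Let $n\geqslant2$. There are $0<\lambda_1<\lambda_2$ and continuous functions $\beta,\omega,p$ on $[0,\lambda_2]$ such that, almost surely,
\[
\{1/\lambda\in I^*\}=A(\beta(\lambda),\omega(\lambda),p(\lambda)),\qquad 0<\lambda\leqslant\lambda_2 .
\]
Here $\beta(0)=\alpha_1T$, $\omega(0)=(1-\alpha_2)T$, $p=0$ on $[0,\lambda_1]$ and $\omega=T$ on $[\lambda_1,\lambda_2]$. The functions $\beta$, $\omega$ and $p$ have continuous positive derivatives on $[0,\lambda_2]$, $[0,\lambda_1]$ and $[\lambda_1,\lambda_2]$, respectively. If $\alpha_2\leqslant0.4$, then $\lambda_1T<1$.
\end{lemma}
\begin{proof}
For $0<x\leqslant T$ let $h(\lambda,x)=C(\lambda)\int_0^xe^{\lambda r}\dd r$. Then $h(0,x)=x/T$. Also $\partial\log h/\partial\lambda<0$, since it is the mean of the density proportional to $e^{\lambda r}$ on $(0,x)$ minus the corresponding mean on $(0,nT)$. Moreover,
\[
h(\lambda,T)=\frac{n(e^{\lambda T}-1)}{e^{n\lambda T}-1}\leqslant\frac{2}{e^{\lambda T}+1}.
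\]
So $h(\lambda_1,T)=1-\alpha_2$ for a unique $\lambda_1>0$, and $\lambda_1T<1$ when $\alpha_2\leqslant0.4$, as $2/(e+1)<0.6$.

The largest values of $\hat\theta=(nT-R)/D$ come from $D=1$, since $(n-1)T\geqslant nT/2$. They are followed by those from $D=2$ with small $R$, since $D\geqslant3$ gives $\hat\theta\leqslant nT/3$. Hence $\beta$ solves $h(\lambda,\beta)=\alpha_1$. For $\lambda\leqslant\lambda_1$, $\omega$ solves $h(\lambda,\omega)=1-\alpha_2$. For $\lambda$ slightly above $\lambda_1$, $p$ solves $C(\lambda)\Pi(\lambda;0,T,p)=1-\alpha_2$. In each equation the left side has a negative derivative in $\lambda$ and a positive derivative in the unknown; for the third it suffices to check this at $(\lambda,p)=(\lambda_1,0)$. The implicit function theorem completes the proof.
\end{proof}

The exchange consists in shifting the accepted range of $R$ downwards when $D=1$, and accepting a few more outcomes with $D=2$.

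\begin{lemma}\label{exchange}
Let $0\leqslant\tilde\beta<\beta<\tilde\omega<\omega\leqslant T$ and $0\leqslant p<\tilde p$. Assume either that $\tilde p<\tilde\beta^2$, or that $\kappa\geqslant1$, $p=0$ and $\tilde p<\tilde\omega^2$. Put $\Delta(\mu)=\Pi(\mu;\beta,\omega,p)-\Pi(\mu;\tilde\beta,\tilde\omega,\tilde p)$. If
\begin{equation}\label{two}
\Delta(\lambda)=\Delta'(\lambda)=0
\end{equation}
for some $\lambda\geqslant0$, then $\Delta(\mu)>0$ for all $\mu\neq\lambda$.
\end{lemma}
\begin{proof}
Let $r_0=\sqrt p$ and $r_1=\sqrt{\tilde p}$. Integrating $\mu\int_{r_0}^{r_1}re^{\mu r}\dd r$ by parts, we get $\Delta(\mu)=\int e^{\mu r}\nu({\rm d}r)$ with
\[
\nu=\Lambda_{(\tilde\omega,\omega)}-\Lambda_{(\tilde\beta,\beta)}+\kappa\{\Lambda_{(r_0,r_1)}+r_0\delta_{r_0}-r_1\delta_{r_1}\},
\]
where $\Lambda_B$ is Lebesgue measure on $B$ and $\delta_r$ is a unit mass at $r$. Under either assumption, $\nu$ is nonpositive on $[r_1,\tilde\omega]$ and nonnegative elsewhere. Let $l$ be the affine function which agrees with $e^{(\mu-\lambda)r}$ at $r_1$ and $\tilde\omega$. By \eqref{two},
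\[
\Delta(\mu)=\int\{e^{(\mu-\lambda)r}-l(r)\}\,e^{\lambda r}\,\nu({\rm d}r).
\]
By strict convexity, the expression in braces is negative on $(r_1,\tilde\omega)$ and positive outside $[r_1,\tilde\omega]$. So the integral is positive.
\end{proof}

\begin{theorem}\label{main}
Let $n\geqslant2$ and $\alpha_2\leqslant0.4$. For every sufficiently small $\rho>0$ there are a number $t_\rho$ and a nonrandomized confidence interval $J$, which agrees with $I^*$ on $(0,t_\rho]$, such that for every $\theta>0$: \\
(a) $\P_\theta(\theta\in J)=1-\alpha$; \\
(b) $\P_\theta(t\in J)<\P_\theta(t\in I^*)$ for all $t>t_\rho$ with $t\neq\theta$; \\
(c) $\P_\theta(J\mbox{ is unbounded})<\P_\theta(I^*\mbox{ is unbounded})$ and $\P_\theta(J=\varnothing)<\P_\theta(I^*=\varnothing)$. \\
The two intervals differ only when $D=1$, or when $D=2$ and $R\leqslant\rho$.
\end{theorem}
\begin{proof}
Put $\tilde p=p+\eps$ and regard \eqref{two} as a $C^1$ system for $(\tilde\beta,\tilde\omega)$, with parameters $v=(\lambda,\beta,\omega,p)$ and $\eps$. It prescribes the integrals of $e^{\lambda r}$ and $re^{\lambda r}$ over $(\tilde\beta,\tilde\omega)$. Hence it has at most one solution with $\tilde\beta<\tilde\omega$, and its Jacobian there is invertible. For $\eps=0$ the solution is $(\beta,\omega)$.

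Let $v(\lambda)=(\lambda,\beta(\lambda),\omega(\lambda),p(\lambda))$ be as in Lemma \ref{old}. By the implicit function theorem, the solution $\Phi=(\Phi_1,\Phi_2)(v,\eps)$ exists and is $C^1$ on a neighbourhood of the compact curve
\[
\Gamma=\{(v(\lambda),0):\ 0\leqslant\lambda\leqslant\lambda_1\}.
\]
On $\Gamma$ we have $p=0$. Differentiating \eqref{two} there, we find that $Y_1=-e^{\lambda\beta}\partial_\eps\Phi_1$ and $Y_2=-e^{\lambda\omega}\partial_\eps\Phi_2$ satisfy $Y_2-Y_1=\kappa\lambda/2$ and $\omega Y_2-\beta Y_1=\kappa/2$. Thus
\[
Y_1=\frac{\kappa(1-\lambda\omega)}{2(\omega-\beta)},\qquad Y_2=\frac{\kappa(1-\lambda\beta)}{2(\omega-\beta)} .
\]
Both are positive because $\lambda_1T<1$. So $\partial_\eps\Phi_1<0$ and $\partial_\eps\Phi_2<0$ near $\Gamma$.

Define $\lambda_\rho>\lambda_1$ by $p(\lambda_\rho)=\rho^2$ and let $t_\rho=1/\lambda_\rho$. Then $\lambda_\rho\downarrow\lambda_1$ as $\rho\downarrow0$. For $0\leqslant\lambda\leqslant\lambda_\rho$ put
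\[
(\tilde\beta(\lambda),\tilde\omega(\lambda))=\Phi(v(\lambda),\rho^2-p(\lambda)).
\]
Let $J$ agree with $I^*$ on $(0,t_\rho]$, and for $0<\lambda<\lambda_\rho$ let $1/\lambda\in J$ exactly on the event $A(\tilde\beta(\lambda),\tilde\omega(\lambda),\rho^2)$. For small $\rho$ we have
\[
\rho<\tilde\beta(\lambda)<\beta(\lambda)<\tilde\omega(\lambda)<\omega(\lambda),\qquad 0\leqslant\lambda<\lambda_\rho .
\]
Hence (a) follows from \eqref{two}, and (b) from Lemma \ref{exchange}.

To see that $J$ is an interval, let $\rho\downarrow0$ and recall that $\Phi(v,0)=(\beta,\omega)$. On $[0,\lambda_1]$, the derivatives $\tilde\beta'$ and $\tilde\omega'$ converge uniformly to $\beta'>0$ and $\omega'>0$. On $[\lambda_1,\lambda_\rho]$, they converge uniformly to
\[
\beta'(\lambda_1)-p'(\lambda_1+)\,\partial_\eps\Phi_1(v(\lambda_1),0)>0\quad\mbox{and}\quad -p'(\lambda_1+)\,\partial_\eps\Phi_2(v(\lambda_1),0)>0 .
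\]
So for small $\rho$ the new boundaries for $R$ are nondecreasing in $\lambda$, and they join the old ones at $\lambda_\rho$. The boundaries for $S$ are therefore nondecreasing in $t$ throughout, and $J$ is an interval.

Up to null sets, $J$ is unbounded exactly on $A(\tilde\beta(0),\tilde\omega(0),\rho^2)$, and $I^*$ exactly on $A(\beta(0),\omega(0),0)$. Lemma \ref{exchange} with $\lambda=0$ gives the first part of (c). Next, $I^*$ is empty exactly when $D=1$ and $R\leqslant\beta(0)$. If $D\geqslant2$, then $J\supseteq I^*$. If $D=1$ and $R\geqslant\beta(\lambda_\rho)$, then $J$ contains $\theta_L\leqslant t_\rho$. If $D=1$ and $\tilde\beta(0)<R<\beta(\lambda_\rho)$, then $R=\tilde\beta(\lambda)$ for some $\lambda\in(0,\lambda_\rho)$, and $1/\lambda\in J$. Thus $J$ can be empty only when $D=1$ and $R\leqslant\tilde\beta(0)<\beta(0)$.
\end{proof}

\begin{corollary}\label{iff}
Whatever $T$, $\alpha_1$ and $\alpha_2$ are, $I^*$ is admissible if and only if $n=1$.
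\end{corollary}
\begin{proof}
For $n\geqslant2$, fix $0<\lambda_0<\min\{\lambda_1,1/T\}$ and carry out the above construction for $\lambda\leqslant\lambda_0$ only. This needs no restriction on $\alpha_2$ and gives a dominating confidence set.

For $n=1$, suppose that $J$ dominates $I^*$. Fix $t=1/\lambda$ and let $g(s)=\P(t\in J\,|\,S=s)-1\{a(t)\leqslant s\leqslant b(t)\}$. The function $\int_0^Tg(s)e^{-\mu s}\dd s$ is nonnegative at $\mu=\lambda$ and nonpositive at all other $\mu>0$, so it has a double zero at $\lambda$. Since $g\leqslant0$ on $[a(t),b(t)]$ and $g\geqslant0$ elsewhere, the argument of Lemma \ref{exchange} makes it positive for $\mu\neq\lambda$ unless $g=0$ almost everywhere. Hence no inequality in II is strict, a contradiction.
\end{proof}

If we do not insist on an interval, the empty set can be removed altogether at no cost in accuracy.

\begin{proposition}\label{nonempty}
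If $n\geqslant3$ and $\alpha_1,\alpha_2\leqslant0.2$, then $I^*$ is dominated by an exact confidence set which is never empty.
\end{proposition}
\begin{proof}
Take $\beta(\lambda)$, $\omega(\lambda)$ and $p=0$ from Lemma \ref{old}, set $\tilde\beta=0$, and solve \eqref{two} for $(\tilde\omega,\tilde p)$. At $\lambda=0$ the solution is
\[
\tilde\omega=(1-\alpha)T,\qquad \tilde p=2\alpha_1(1-\alpha)T^2/\kappa .
\]
The Jacobian there is triangular with diagonal entries $-1$ and $-\kappa/2$. As $\kappa\geqslant1$, we have $\beta<\tilde\omega<\omega$ and $0<\tilde p<\tilde\omega^2$. So a continuous solution satisfying these inequalities exists on some $[0,\lambda_0]$ with $0<\lambda_0<\lambda_1$. Use the acceptance regions $A(0,\tilde\omega(\lambda),\tilde p(\lambda))$ for $\lambda\leqslant\lambda_0$, and the old ones otherwise. By Lemma \ref{exchange}, the resulting set is exact and dominates $I^*$. It contains $1/\lambda_0$ if $D=1$ and $R\leqslant\beta(\lambda_0)$. In all other cases it contains $\theta_L<1/\lambda_0$.
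\end{proof}

One might suspect that the fault lies with one of the two limits. To show that it does not, we use the following inequality of He et al.~(2008): if $\E W=0$ and $0<\E W^4<\infty$, then
\begin{equation}\label{kurt}
\Pr(W\geqslant0)\geqslant(2\sqrt3-3)/K,\qquad K=\E W^4/(\E W^2)^2 .
\end{equation}

\begin{lemma}\label{sides}
(a) $F(\theta;\theta)>0.05$ for all $n$ and $\theta$. \\
(b) $1-F(\theta;\theta)>0.05$ if $n\geqslant3$ and $\theta\leqslant nT/3$.
\end{lemma}
\begin{proof}
Let $\tau=T/\theta$, $q=1-e^{-\tau}$ and $W=D-S/\theta$. Unconditionally, $W$ is a sum of $n$ iid terms with mean $0$, variance $q$ and fourth moment
\[
\int_0^\tau(1-x)^4e^{-x}\dd x+\tau^4e^{-\tau}=9q-(1-q)(8\tau+6\tau^2)\leqslant q-2q^2+10q^3 ,
\]
where we used $\tau\geqslant q+q^2/2$. Hence $K\leqslant3+(1/q-5+10q)/n$. Also $\Pr(W=0)=0$.

(a) If $n\tau\leqslant1$, then $\hat\theta\leqslant nT\leqslant\theta$. Otherwise $nq\geqslant1-e^{-n\tau}>0.63$. For $n\geqslant2$ this gives $K\leqslant3+1.6+2.5<9$. For $n=1$ it gives $K\leqslant9$, since $1/q+10q\leqslant11$ on $[0.63,1]$. As $W\geqslant0$ implies $D\geqslant1$ and $\hat\theta\leqslant\theta$, we get $F(\theta;\theta)\geqslant0.464/9>0.05$.

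(b) Applying \eqref{kurt} to $-W$ gives
\[
1-F(\theta;\theta)\geqslant\Pr(W<0)-\Pr(D=0)\geqslant0.464/K-e^{-n\tau}.
\]
Here $n\tau\geqslant3$, so $nq\geqslant n(1-e^{-3/n})\geqslant3(1-e^{-1})$ and $1/(nq)<0.53$. If $\tau\geqslant1.2$, then $K<5.2$ and $e^{-n\tau}<0.028$. If $\tau<1.2$, then $q<0.7$, $K<4.2$ and $e^{-n\tau}<0.05$. In both cases the bound exceeds $0.06$.
\end{proof}

\begin{theorem}\label{limits}
For every $n$ and $T$, the lower bound $\theta_L$ is admissible if $\alpha_1\leqslant0.05$, and the upper bound $\theta_U$ is admissible if $\alpha_2\leqslant0.05$.
\end{theorem}
\begin{proof}
Lemma \ref{sides}(a) gives $a(t)<t$ for all $t$, so Proposition \ref{NP} applies to $\theta_U$.

For $\theta_L$, fix $t=1/\lambda$ and write $b=b(t)$. Let $\varphi$ be a level $\alpha_1$ test of $\theta=t$ which is at least as powerful as $\{S>bD\}$ at all $\theta>t$. It suffices to show that $g=\varphi-1\{S>bD\}$ vanishes almost surely.

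Suppose first that $n\geqslant3$ and $b<nT/3$. If $b\leqslant t$, then $\alpha_1=1-F(b;t)\geqslant1-F(b;b)>0.05$ by Lemma \ref{sides}(b). Hence $b>t$, and Proposition \ref{NP} applies.

In the remaining cases, let $j=2$ if $n\geqslant2$ and $b<nT/2$, and let $j=1$ otherwise. The event $\{S>bD\}$ contains no outcome with $D>j$, and all outcomes with $D<j$. Put $G_d(\mu)=\int g(d,s)w_d(s)e^{-\mu s}\dd s$. Then $\sum_d\mu^dG_d(\mu)$ is nonnegative for $0<\mu<\lambda$ and nonpositive at $\lambda$. Letting $\mu\downarrow0$ gives $G_1(0)\geqslant0$. If $j=2$, then $g(1,\cdot)\leqslant0$, so $g(1,\cdot)=0$ and the same limit gives $G_2(0)\geqslant0$. Thus $G_j(0)\geqslant0$ in both cases, and
\[
0\geqslant\sum_{d\geqslant j}\lambda^dG_d(\lambda)\geqslant\lambda^j\!\int g(j,s)w_j(s)(e^{-\lambda s}-e^{-\lambda bj})\dd s+\sum_{d>j}\lambda^dG_d(\lambda).
\]
All integrands on the right are nonnegative, and so $g=0$ almost surely.
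\end{proof}

The improvement in Theorem \ref{main} concerns large values of $t$, and it moves some probability from one tail to the other. Neither feature is needed in larger samples. Fix any $t_0$ and $\alpha_1,\alpha_2<1/2$. By the asymptotic normality of $\hat\theta$, we have $a(t_0)<t_0<b(t_0)$ for large $n$, and both quantiles tend to $t_0$. Since $N(c)$ counts the integers $d\leqslant n$ in $(nT/(c+T),nT/c)$, it tends to infinity uniformly for $c$ near $t_0$. So Theorem \ref{overlap}(a) eventually applies at $t_0$. At the usual level, seven items are enough for it to apply somewhere.

\begin{proposition}\label{seven}
For every $n\geqslant7$, the equal-tailed $95\%$ interval $I^*$ is dominated by another exact equal-tailed $95\%$ interval.
\end{proposition}
\begin{proof}
Let $k=\lfloor\sqrt{2n+1}\rfloor$ and $y=nT/(k+2)$. Let $\tau=T/\theta$, and let $G(\cdot\,;n)$ be the gamma CDF with shape $n$ and scale $1$. Almost surely, $\hat\theta\leqslant T/(n-1)$ forces $D=n$, while $\hat\theta>y$ forces $D\leqslant k+1$. Hence
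\[
F\Big(\frac{T}{n-1};\theta\Big)\leqslant\frac{G(n\tau/(n-1);n)}{1-e^{-n\tau}},\qquad 1-F(y;\theta)\leqslant\Pr(D\leqslant k+1).
\]
Both bounds are below $0.025$ for a suitable $\tau$. For $n=7$ take $\tau=2.4$; then $G(2.8;7)<0.0245$ and $\Pr(D\leqslant4)<0.02$. For $n\geqslant8$ take $\tau=2.8$. The numerator of the first bound is then at most $G(3.2;8)<0.017$. The second bound is at most $\binom nm e^{-2.8m}$ with $m=n-k-1$. This is below $0.013$ for $n=8,9$, and at most $(2e^{-1.4})^n<0.001$ for $n\geqslant10$, where $m\geqslant n/2$.

Since $k(k+2)>2n$, we have $(n-k)T/k<y$. So for some $c$ slightly below $y$, the values $k,k+1,k+2$ are all counted by $N(c)$, and $F(c;\theta)>0.975$. As $c<(n-1)T$, $F(c;t)\to0$ when $t\uparrow\infty$. Hence $b(t_0)=c$ for some $t_0>\theta$, and $a=a(t_0)>T/(n-1)$. If $a<T$, then $N(a)$ counts $n-1$ and $n$. If $a\geqslant T$, then $(nT/(a+T),nT/a)$ lies in $(0,n)$ and is longer than the corresponding interval for $c$, whose length exceeds $2$. In both cases $N(a)\geqslant2$. Finally, $c<nT/3$, so $a<t_0<c$ by the proof of Theorem \ref{limits}. Now apply Theorem \ref{overlap}(a).
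\end{proof}

Balakrishnan et al.~(2014) also considered conditioning on $D\geqslant d_0$, and found that this does not restore the missing solutions. It can in fact destroy the admissibility of the lower limit.

\begin{proposition}
Let $U$ be the sum of $d_0$ independent uniform$(0,1)$ variables and let $u$ be its $\alpha_1$-quantile. If $d_0<n<(d_0+1)u$, then, conditionally on $D\geqslant d_0$, the lower limit obtained by pivoting $F(y;\theta|D\geqslant d_0)$ is inadmissible.
\end{proposition}
\begin{proof}
Monotonicity of this CDF follows by the argument of Balakrishnan and Iliopoulos (2009). Given $D=d$, the failure times are iid truncated exponential, so $\hat\theta$ is stochastically increasing in $\theta$ and decreasing in $d$. Also, $D$ given $D\geqslant d_0$ is stochastically decreasing in $\theta$. Strictness follows from analyticity, as before.

Theorem 2 of Balakrishnan et al.~(2014) states that, as $\theta\uparrow\infty$, the CDF converges to that of $(n-d_0+U)T/d_0$, which has the same law as $(n-U)T/d_0$. Hence $b(t)\to(n-u)T/d_0$. This limit lies in $((n-d_0)T/d_0,\,nT/(d_0+1))$ because $u<d_0$ and $n<(d_0+1)u$. So for large $t$ we have $b(t)<t$, and $N(b(t))$ counts $d_0$ and $d_0+1$. Theorem \ref{overlap}(b) applies.
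\end{proof}

For example, if $d_0=10$ and $\alpha_1\geqslant0.001$, then $u>2$ because $2^{10}/10!<0.001$. The proposition then covers all $11\leqslant n\leqslant22$.

\section{Some other schemes with the same defect}
\label{other}

The proofs of Theorem \ref{main} and of the case $n\geqslant2$ of Corollary \ref{iff} use little about the experiment. They require the monotonicity of $F$, the bound $S\leqslant nT$, and the subdensities \eqref{dens}. Moreover, the second subdensity is needed only for small $r$, and $\kappa$ may be any positive constant.

Under hybrid type-I censoring, the test stops at $\min\{X_{m:n},T\}$, where $X_{m:n}$ is the $m$th failure time. Monotonicity was proved by Balakrishnan and Iliopoulos (2009). If $m\geqslant3$, the outcomes with one or two failures are those of type-I censoring, so \eqref{dens} is unchanged. If $m=2$, then $R=(T-X_{1:n})+(n-1)(T-X_{2:n})$ on $\{D=2\}$. Given $R=r<T$, the variable $T-X_{2:n}$ ranges over $(0,r/n)$, and integrating it out gives \eqref{dens} with $\kappa=(n-1)/n$. If $m=1$, then $S$ is a single truncated exponential observation, as in the case $n=1$ above. Therefore {\it the interval of Childs et al.~(2003) is admissible if and only if $m=1$}, and Theorem \ref{main} holds for every $m\geqslant2$.

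Theorem \ref{overlap} requires neither conditioning nor exponential lifetimes. Consider a group sequential trial with independent $N(\theta,1)$ observations and analyses at sample sizes $n_1<\cdots<n_k$. At each interim analysis, sampling continues if the current sum lies in a given compact interval of positive length. Let $D$ be the final sample size and $S$ the final sum. Then \eqref{model} holds with $\eta=\theta$, $\psi=\theta^2/2$ and $Z=1$, and $I^*$ is the interval of Emerson and Fleming (1990) based on the sample mean ordering. The monotonicity used by these authors is strict, since
\[
\partial F(y;\theta)/\partial\theta=\E_\theta[(S-\theta D)1\{\hat\theta\leqslant y\}]=-\E_\theta[(S-\theta D)1\{\hat\theta>y\}],
\]
where the first expression is negative for $y\leqslant\theta$ and the second for $y>\theta$. Each $w_{n_j}$ is positive and continuous outside the $j$th continuation interval, so $N(c)=k$ for large $c$. As $\theta\uparrow\infty$, $\P_\theta(D=n_1)\to1$ and $\hat\theta-\theta$ converges in law to $N(0,1/n_1)$. If $\alpha_1,\alpha_2<1/2$, it follows that $a(t)<t<b(t)$ for large $t$, and that $a(t)\to\infty$. By Theorem \ref{overlap}(a), {\it in every such trial with three or more analyses, the Emerson--Fleming interval is dominated by an exact interval with the same tail probabilities}.

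\section{Discussion}
\label{discussion}

Pivoting the CDF of the MLE produces an interval by intersecting two confidence bounds. Under type-I censoring, at the usual levels, neither bound can be improved but their intersection can. We found two separate reasons for this. The first is that the critical values stay bounded as the hypothesized mean grows, which is also why the pivoting equations may have no solution. It operates for every $n\geqslant2$. The second is that one value of the MLE can arise from several numbers of failures. It operates at ordinary parameter values once $n$ is moderately large.

These results settle admissibility, but they do not show that $I^*$ loses much in practice. The intervals of Theorems \ref{overlap} and \ref{main} are small perturbations of it, and their expected width on the scale of the mean lifetime remains infinite. For the set in Proposition \ref{nonempty}, the probability of being empty drops to zero, while the probability of being unbounded is multiplied by
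\[
\frac{\Pi(\mu;0,(1-\alpha)T,2\alpha_1(1-\alpha)T^2/\kappa)}{\Pi(\mu;\alpha_1T,(1-\alpha_2)T,0)} .
\]
This factor is about $0.97$ for $n=3$, $\alpha_1=\alpha_2=0.025$ and $\theta=T/2$. We do not claim that the improved procedures are themselves admissible, nor that the constants $0.05$, $0.2$ and $0.4$ are sharp. It would be interesting to find an admissible interval which dominates $I^*$, and to determine the largest gain that any dominating procedure can achieve.

\section*{References}

\begin{description}\setlength{\itemsep}{-.5ex}
\item Balakrishnan, N., Brain, C., Mi, J.~(2002). Stochastic order and MLE of the mean of the exponential distribution, {\it Methodology and Computing in Applied Probability}, 4, 83--93.
\item Balakrishnan, N., Cramer, E., Iliopoulos, G.~(2014). On the method of pivoting the CDF for exact confidence intervals with illustration for exponential mean under life-test with time constraints, {\it Statistics and Probability Letters}, 89, 124--130; arXiv:1402.2094.
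\item Balakrishnan, N., Iliopoulos, G.~(2009). Stochastic monotonicity of the MLE of exponential mean under different censoring schemes, {\it Annals of the Institute of Statistical Mathematics}, 61, 753--772.
\item Barlow, R.E., Madansky, A., Proschan, F., Scheuer, E.~(1968). Statistical estimation procedures for the ``burn-in'' process, {\it Technometrics}, 10, 51--62.
\item Bartholomew, D.J.~(1963). The sampling distribution of an estimate arising in life testing, {\it Technometrics}, 5, 361--374.
\item Bhattacharyya, G.K., Johnson, R.A., Mehrotra, K.G.~(1977). On the completeness of minimal sufficient statistics with censored observations, {\it Annals of Statistics}, 5, 547--553.
\item Birnbaum, A.~(1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests, {\it Annals of Mathematical Statistics}, 26, 21--36.
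\item Chen, S., Bhattacharyya, G.K.~(1988). Exact confidence bounds for an exponential parameter under hybrid censoring, {\it Communications in Statistics -- Theory and Methods}, 17, 1857--1870.
\item Childs, A., Chandrasekar, B., Balakrishnan, N., Kundu, D.~(2003). Exact likelihood inference based on Type-I and Type-II hybrid censored samples from the exponential distribution, {\it Annals of the Institute of Statistical Mathematics}, 55, 319--330.
\item Dufour, J.-M.~(1997). Some impossibility theorems in econometrics with applications to structural and dynamic models, {\it Econometrica}, 65, 1365--1387.
\item Emerson, S.S., Fleming, T.R.~(1990). Parameter estimation following group sequential hypothesis testing, {\it Biometrika}, 77, 875--892.
\item Gleser, L.J., Hwang, J.T.~(1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models, {\it Annals of Statistics}, 15, 1351--1362.
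\item He, S., Luo, Z.-Q., Nie, J., Zhang, S.~(2008). Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization, {\it SIAM Journal on Optimization}, 19, 503--523.
\item Karlin, S.~(1968). {\it Total Positivity}, Vol.~I, Stanford University Press, Stanford.
\item Koley, A., Kundu, D.~(2017). Interval estimation of the unknown exponential parameter based on time truncated data, arXiv:1703.01051.
\item Kumon, M., Amari, S.~(1983). Geometrical theory of higher-order asymptotics of test, interval estimator and conditional inference, {\it Proceedings of the Royal Society of London A}, 387, 429--458.
\item Pratt, J.W.~(1961). Length of confidence intervals, {\it Journal of the American Statistical Association}, 56, 549--567.
\item Sundberg, R.~(2001). Comparison of confidence procedures for type I censored exponential lifetimes, {\it Lifetime Data Analysis}, 7, 393--413.
\item Wijsman, R.A.~(1958). Incomplete sufficient statistics and similar tests, {\it Annals of Mathematical Statistics}, 29, 1028--1045.
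\end{description}

\end{document}
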